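# Exact asymptotic errors of the kernel conditional hazard estimator on patches of a smoothly perturbed Gaussian field

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuously indexed random field on $\mathbb R^N$ can be predicted at an unobserved site by using a surrounding patch as a functional covariate. We compute the exact integrated squared error of the resulting kernel estimator of the conditional hazard function and of its derivatives. We take $N\ge2$, a patch with smooth boundary, and a Gaussian field of Matérn type plus an independent smooth, bounded, mixing field. Under a non-degeneracy condition, which holds generically for Matérn covariances, the smallest error attainable from $n$ patches with a vanishing bandwidth is asymptotic to $C_*(\log n)^{-1/N}$. The exponent is the same for every smoothness of the field, and for $L^2$, Sobolev and principal component semi-metrics. The constant $C_*$ is given by an integral over the boundary of the patch. In the non-degenerate Gaussian case the conditional distribution is nowhere continuous in the patch, so the usual bias expansions do not apply.

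**Keywords:** Conditional hazard function; Kernel estimation; Functional data; Spatial prediction; Kriging; Boundary layer

**MSC 2010 No.:** 62G05, 62G20, 62M40, 60G60

## 1. Introduction

Kernel prediction of a random field from finitely many neighbors was studied by Biau and Cadre (2004). Functional covariates entered the spatial setting with Laksaci and Mechab (2010) and Dabo-Niang et al. (2011). Rabhi and Soltani (2016) sought the exact quadratic error of the kernel conditional hazard estimator. Their motivating example is a field indexed by $\mathbb R^N$, where the response is the value at a site and the covariate is a whole patch near that site. They leave open the optimal rate and the choice of the bandwidth and of the semi-metric.

The available theory assumes that the target is regular in the covariate. This is true of the exact expansions of Ferraty et al. (2007) and of the minimax results of Mas (2012) and Chagny and Roche (2014). For recent spatial work under polynomial small ball probabilities, see Bouka (2026). For a patch, however, regularity cannot be postulated, because the law of the field already determines the conditional distribution.

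This paper determines the error of the kernel estimator in the patch problem. We take $N\ge2$, a patch with smooth boundary, and a Gaussian field whose spectral density is a symbol of order $-2s$. An independent smooth, bounded, mixing field of unknown law may be added. A Lipschitz hypothesis in $L^2$ would give a squared error of order at most $(\log n)^{-(2s-N)/N}$, which improves without limit as $s$ grows. We prove that, outside degenerate cases, the best error has order $(\log n)^{-1/N}$ for every $s$. We find its constant, optimized over vanishing bandwidths and over the number of principal components.

Two facts explain the result. First, averaging over a small ball amounts to evaluating the true hazard at a blurred version of the patch, and $n$ patches allow a resolution $\delta\asymp(\log n)^{-1/N}$. Second, the optimal predictor is singular along the boundary of the patch, so blurring at scale $\delta$ costs a squared error proportional to $\delta$.

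For the first fact we use the saddle point method for Gaussian small balls, due to Sytaya (1974); see Dereich (2003) for random centers. The order of magnitude in the second is related to the extra half order of convergence of surface splines (Johnson (2001)). The role of boundary conditions in such gains is discussed by Karvonen et al. (2025). Here we need an exact constant. We derive it from the boundary regularity theorem of Grubb (2015) and from a Wiener–Hopf computation of the kind used by Yovits and Jackson (1955). The boundary integral that results has the same form as the one in the Pohozaev identity of Ros-Oton and Serra (2014).

## 2. The Model

Let $Z=G+W$ be a real random field on $\mathbb R^N$ and let $V\subset\mathbb R^N$. We make the following assumptions.

**(H1)** $N\ge2$. The set $V$ is nonempty, bounded and open, and lies on one side of its $C^\infty$ boundary $\Sigma$. Moreover $0\notin\overline V$.

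**(H2)** $G$ is centered, stationary and Gaussian, with covariance $R(t)=(2\pi)^{-N}\int e^{it\cdot\eta}g(\eta)d\eta$. The function $g$ is positive, even and smooth. It is a classical symbol $g\sim\sum_{l\ge0}g_l$, where $g_l$ is homogeneous of degree $-2s-2l$, $g_0>0$ and $s>N/2$.

**(H3)** $W$ is stationary, independent of $G$, and has $C^\infty$ paths. Each derivative, including that of order zero, is bounded by a deterministic constant. For a ball $B\supset\overline V$ centered at $0$, the strong mixing coefficient between $W|_B$ and $W|_{B+t}$ is $O(|t|^{-c})$ for some $c>0$.

The Matérn density $g=(1+|\eta|^2)^{-s}$ satisfies (H2), and $W=0$ is allowed. Under (H2), $R$ is smooth away from $0$ and all its derivatives decrease rapidly at infinity.

At $n$ distinct sites $\mathbf i\in\mathbb Z^N$ we observe
$$X_{\mathbf i}=(Z_{\mathbf i+t})_{t\in V},\qquad Y_{\mathbf i}=Z_{\mathbf i}.$$
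The patches may overlap. We write $(X,Y)=(Z|_V,Z_0)$. The law of $X$ is $P$ and that of $G|_V$ is $P_0$.

Fix an integer $k$ with $0\le k<s-N/2$ and put $p=s-k$. The patches belong to the Sobolev space $H^k(V)$, with norm $\|x\|_k^2=\sum_{l\le k}\int_V|\nabla^lx|^2$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ and $(\varphi_i)$ be the eigenvalues and orthonormal eigenfunctions of the covariance operator of $P_0$. Put $\xi_i(x)=\lambda_i^{-1/2}\langle x,\varphi_i\rangle_k$. Under $P_0$ these are independent standard normal variables. For $1\le q\le\infty$ define
$$d_q(x,x')^2=\sum_{i\le q}\lambda_i\big(\xi_i(x)-\xi_i(x')\big)^2 .$$
Thus $d_\infty$ is the $L^2$ or Sobolev distance. A finite $q$ gives the semi-metric built on the first $q$ principal components of $G|_V$.

Weyl's formula (Widom (1963) for $k=0$, Birman and Solomyak (1977) in general) states that
$$\lambda_i\sim(i/A)^{-2p/N},\qquad A=(2\pi)^{-N}|V|\,\big|\{\eta:|\eta|^{2k}g_0(\eta)>1\}\big| .\tag{1}$$

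Let $F(y|x)$ be the conditional distribution function of $Y$, and $h(y|x)=-\partial_y\log(1-F(y|x))$ the conditional hazard. With $K_{\mathbf i}=K(d_q(x,X_{\mathbf i})/h_K)$, the kernel estimators are
$$\widehat F(y|x)=\frac{\sum_{\mathbf i}K_{\mathbf i}H((y-Y_{\mathbf i})/h_H)}{\sum_{\mathbf i}K_{\mathbf i}},\qquad \widehat h^{(j)}(y|x)=-\partial_y^{j+1}\log\big(1-\widehat F(y|x)\big).$$
We set $\widehat h^{(j)}=0$ when this expression is undefined or exceeds $\log n$ in absolute value. Throughout, $y\in\mathbb R$ and $j\ge0$ are fixed. The error is measured by
$$\mathrm{ISE}=\int\big(\widehat h^{(j)}(y|x)-h^{(j)}(y|x)\big)^2P(dx).$$

## 3. Main Results

The letters $c$ and $C$ denote positive constants that may change from line to line. The kernels satisfy the following hypotheses.

**(H4)** For some $a_K\ge0$, $c(1-t)^{a_K}\le K(t)\le C(1-t)^{a_K}$ on $[0,1)$, and $K=0$ on $[1,\infty)$.

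**(H5)** $H$ is a $C^\infty$ distribution function with $H'$ supported in $[-1,1]$. For a fixed $a_H$, $(\log n)^{-a_H}\le h_H\le(\log n)^{-1/N}$.

Let $\mathbb H$ be the space $H^s(\mathbb R^N)$ with norm $\|v\|_{\mathbb H}^2=(2\pi)^{-N}\int|\widehat v|^2/g$, and let $\|\cdot\|_*$ be the dual norm. Let $L$ be the Fourier multiplier with symbol $1/g$. Points near $\Sigma$ are written $z+r\nu(z)$, where $z\in\Sigma$ and $\nu(z)$ is the unit normal pointing into $V$. Put $\gamma(z)=g_0(\nu(z))$.

Take $w\in C^\infty(\overline V)$, extended to a function in $C_c^\infty(\mathbb R^N)$. Let $\widetilde w$ be the element of least norm in $\mathbb H$ that equals $w$ on $V$. Writing $c_i(w)=\xi_i(w)$, we have $\|\widetilde w\|_{\mathbb H}^2=\sum c_i(w)^2$. By Lemma 3.2 below, the limit
$$\psi_w(z)=\lim_{r\uparrow0}|r|^{-s}(w-\widetilde w)(z+r\nu(z))$$
exists. It does not depend on the extension of $w$. Define
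$$J(w)=\frac{2p}{\pi}\,\Gamma(s+1)^2\int_\Sigma\psi_w^2\,\gamma^{-1-1/(2p)}\,dS .$$

**Theorem 3.1.**

Under (H1)–(H2), for every $w\in C^\infty(\overline V)$,
$$\sum_i c_i(w)^2\frac{\theta}{\lambda_i+\theta}=\theta^{1/(2p)}\Big(\frac{\pi/(2p)}{\sin(\pi/(2p))}J(w)+o(1)\Big),\qquad\theta\downarrow0,\tag{2}$$
and
$$\sum_{i>q}c_i(w)^2=(A/q)^{1/N}\big(J(w)+o(1)\big),\qquad q\to\infty.\tag{3}$$

**Proof:**

Let $\chi=r_+^{-s}/\Gamma(1-s)$ be the homogeneous distribution on $\mathbb R$ with Fourier transform $(i\tau)^{s-1}$. For a distribution $\phi$ on $\mathbb R$ whose Fourier transform is a function, put $|\phi|_{\pm s}^2=(2\pi)^{-1}\int|\tau|^{\pm2s}|\widehat\phi|^2d\tau$. Let $\vartheta(r)$ be a smooth cut-off with small support, equal to $1$ near $0$. We use three lemmas. All lemmas are proved in Section 5.

**Lemma 3.2.**

Near $\Sigma$, $w-\widetilde w$ is the product of $r_-^s$ and a smooth function. Moreover $L\widetilde w=\mu_0+\mu_1$, where $\mu_1\in H^{1-s}(\mathbb R^N)$ is supported in $\overline V$ and
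$$\langle\mu_0,v\rangle=\int_\Sigma a(z)\,\big\langle\chi,\vartheta(\cdot)\,v(z+\cdot\,\nu(z))\big\rangle\,dS,\qquad a=\Gamma(s+1)\psi_w/\gamma .$$

**Lemma 3.3.**

For $a\in\mathbb R$ and $\gamma>0$, the two quantities
$$\sup_{\phi\in C_c^\infty(\mathbb R)}\Big\{2a\langle\chi,\phi\rangle-\gamma^{-1}|\phi|_s^2-\int_0^\infty|\phi^{(k)}|^2\Big\},\qquad \min_{\substack{a\chi=\rho+\beta^{(k)}\\ \operatorname{supp}\beta\subset[0,\infty)}}\big\{\gamma|\rho|_{-s}^2+\|\beta\|_{L^2}^2\big\}$$
are both equal to $a^2\gamma^{1-1/(2p)}/\sin(\pi/(2p))$. Minimizers and near-maximizers are obtained by rescaling those for $a=\gamma=1$.

**Lemma 3.4.**

Let $F_\delta(z+r\nu(z))=e(z,r)\phi(z,r/\delta)$, where $\phi\in C_c^\infty(\Sigma\times\mathbb R)$ and $e$ is smooth with $e(z,0)=1$. As $\delta\downarrow0$,
$$\delta^{2s-1}\|F_\delta\|_{\mathbb H}^2\to\int_\Sigma\gamma^{-1}|\phi(z,\cdot)|_s^2\,dS .$$
If $\phi\in\partial_r^lC_c^\infty(\Sigma\times\mathbb R)$ for an integer $l>s$, then also
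$$\delta^{-2s-1}\|F_\delta\|_*^2\to\int_\Sigma\gamma\,|\phi(z,\cdot)|_{-s}^2\,dS .$$

Put $\delta=\theta^{1/(2p)}$ and
$$Q_\theta(\mu)=\sup_{v\in\mathbb H}\big\{2\langle\mu,v\rangle-\|v\|_{\mathbb H}^2-\theta^{-1}\|v\|_k^2\big\}.$$
We have $\langle L\widetilde w,v\rangle=\sum c_i(w)\xi_i(v)$ and $\|v\|_k^2=\sum\lambda_i\xi_i(v)^2$. Also $\|v\|^2_{\mathbb H}\ge\sum\xi_i(v)^2$, with equality for least norm extensions. Hence $Q_\theta(L\widetilde w)$ is the left side of (2). The function $Q_\theta^{1/2}$ is a norm, and
$$|\langle\mu,v\rangle|\le C_1\|v\|_{\mathbb H}+C_2\|v\|_k\ \text{ for all }v\quad\Longrightarrow\quad Q_\theta(\mu)\le C_1^2+\theta C_2^2.\tag{4}$$

Since $p>1$, interpolation gives
$$|\langle\mu_1,v\rangle|\le C\|v\|_{H^{s-1}(V)}\le C\delta\big(\|v\|_{\mathbb H}+\delta^{-p}\|v\|_k\big).$$
So $Q_\theta(\mu_1)=O(\delta^2)$. Let $J_0$ be the integral over $\Sigma$ of the value in Lemma 3.3. This is the constant in (2), and it remains to show that $Q_\theta(\mu_0)/\delta\to J_0$.

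For the lower bound take $v=\delta^s\phi(z,r/\delta)$, with $\phi(z,\cdot)$ a rescaled near-maximizer. By homogeneity, $\langle\mu_0,v\rangle=\delta\int a\langle\chi,\phi\rangle dS$ for small $\delta$. Direct differentiation gives
$$\theta^{-1}\|v\|_k^2=\delta\Big(\int_\Sigma\int_0^\infty|\partial_r^k\phi|^2dr\,dS+o(1)\Big).$$
With Lemma 3.4 we obtain $\liminf Q_\theta(\mu_0)/\delta\ge J_0$.

For the upper bound take the minimizers $\rho(z,\cdot)$ and $\beta(z,\cdot)$. By homogeneity,
$$a(z)\chi(r)=\delta^{-s}\rho(z,r/\delta)+\partial_r^k\big[\delta^{-p}\beta(z,r/\delta)\big].$$
The $L^2$ mass of $\beta(z,r/\delta)$ concentrates at $r=0$, where $\vartheta$ and the Jacobian equal $1$. Also $|\partial_r^kv|\le|\nabla^kv|$. So the second term contributes to $\langle\mu_0,v\rangle$ at most
$$\delta^{1/2-p}\big(\|\beta\|_{L^2(\Sigma\times\mathbb R)}+o(1)\big)\|v\|_k .$$

For the first term fix $\varepsilon>0$. By density we can write $\rho=\rho'+\rho''$, with $\rho'\in\partial_r^lC_c^\infty(\Sigma\times\mathbb R)$, $l>s$, and $\int|\rho''|_{-s}^2dS\le\varepsilon^2$. The inequality
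$$\int_\Sigma|\vartheta\, v(z+\cdot\,\nu)|_s^2\,dS\le C\|v\|_{\mathbb H}^2$$
is immediate for Sobolev norms of integer order and follows in general by interpolation. So $\rho''$ contributes at most $C\varepsilon\delta^{1/2}\|v\|_{\mathbb H}$. By Lemma 3.4, with $e$ the reciprocal of the Jacobian, $\rho'$ contributes at most
$$\delta^{1/2}\Big(\int_\Sigma\gamma|\rho'|_{-s}^2dS+o(1)\Big)^{1/2}\|v\|_{\mathbb H}.$$
Applying (4) and letting $\varepsilon\downarrow0$ proves (2).

Karamata's Tauberian theorem for Stieltjes transforms (Bingham et al. (1987), Section 1.7), applied at the origin, turns (2) into
$$\sum_{\lambda_i\le\lambda}c_i(w)^2=\lambda^{1/(2p)}\big(J(w)+o(1)\big).$$
Together with (1), this gives (3). □

### A. Mean squared convergence

Put $u_i=\mathbf 1_{\{i\le q\}}\lambda_i/\theta$. To a small bandwidth $h_K$ we associate the solution $\theta$ of
$$h_K^2=\theta\sum_i\Big(\frac{u_i}{1+u_i}+\frac{u_i}{(1+u_i)^2}\Big).\tag{5}$$
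The right side increases with $\theta$, and $\theta\to0$ when $h_K\to0$. We call $\delta=\theta^{1/(2p)}$ the *resolution* and $\kappa_n=\delta(q/A)^{1/N}$ the *cut-off*. For $0<\kappa\le\infty$, and with $U=f^{-2p}$, define
$$\mathcal B(\kappa)=\frac1\kappa+\int_0^\kappa\frac{df}{f^2(1+U)^2},\qquad \mathcal I(\kappa)=\frac N2\int_0^\kappa\Big(\log(1+U)-\frac U{(1+U)^2}\Big)f^{N-1}df .$$
Finally define a function $w_x\in C^\infty(\overline V)$ and a constant by
$$w_x=\partial_y^{j+1}\Big\{h(y|x)\,R+\mathbb E\big[W\,\big|\,X=x,\ Y>y\big]\Big\},\qquad \mathcal J_j(y)=\int J(w_x)\,P(dx).$$
When $W=0$ this reduces to $\mathcal J_j(y)=J(R)\,\mathbb E\big[h^{(j+1)}(y|X)^2\big]$.

**Theorem 3.5.**

Assume (H1)–(H5). Suppose that $\kappa_n\to\kappa\in(0,\infty]$ and that $A\,\mathcal I(\kappa)\,\delta^{-N}/\log n$ has a limit in $(0,1)$. Then
$$\mathbb E(\mathrm{ISE})=\delta\,\big(\mathcal B(\kappa)\,\mathcal J_j(y)+o(1)\big).$$

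**Proof:**

Write $D=\delta^{-N}$ and $\ell_n=(\log n)^{1/4}$. Fix $\varepsilon\in(0,1/8)$, sufficiently small in terms of $j$ and $N$. In the next three lemmas, the statements involving $\delta$ assume that $\delta\to0$ and $\kappa_n\to\kappa>0$. They impose no relation between $\delta$ and $n$ unless one is stated.

**Lemma 3.6.**

There are vectors $\mathbf c_i\in\ell^2$ with $\sum|\mathbf c_i|^2<\infty$, and a smooth function $\Psi>0$ on $\ell^2\times\mathbb R$, with the following properties. Put
$$M(x)=\sum_i\mathbf c_i\xi_i(x),\qquad b(x)=\sum_i\frac{\mathbf c_i\xi_i(x)}{1+u_i},\qquad\Theta(M)=-\partial_y^{j+1}\log\Psi(M,y).$$

(i) $\mathbb P(X\in dx,\,Y>y')=\Psi(M(x),y')P_0(dx)$ for all $y'$, so that $h^{(j)}(y|x)=\Theta(M(x))$. Given $W$, the density of $X$ with respect to $P_0$ lies between $e^{-C(1+|M|)}$ and $e^{C(1+|M|)}$.

(ii) $\Psi(M,y)\ge ce^{-C|M|^2}$, and each derivative of $\Psi$ is bounded by $Ce^{C|M|}$. Within distance $1/(1+|M|)$ of $(M,y)$, the derivatives of order $l$ are bounded by $C_l(1+|M|)^l\Psi(M,y)$.

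(iii) $\sum_i|\mathbf c_i|^2/(1+u_i)\le C\delta$, and
$$\int(\nabla\Theta(M)\cdot b)^2dP=\delta\big(\mathcal B(\kappa)\mathcal J_j(y)+o(1)\big).$$

(iv) If $\mathcal J_j(y)>0$, then $\int(T-\Theta(M))^2dP\ge cq^{-1/N}$ for every finite $q$ and every function $T$ of $\xi_1,\dots,\xi_q$.

Next put $\phi_x=\int K(d_q(x,x')/h_K)P_0(dx')$. Let $\pi_x$ be the probability measure $\phi_x^{-1}K(d_q(x,x')/h_K)P_0(dx')$, and let $\Delta=M(x')-M(x)$. Define
$$I_n=\frac12\sum_i\Big(\log(1+u_i)-\frac{u_i}{(1+u_i)^2}\Big),\qquad\Xi_n(x)=\frac12\sum_i(\xi_i^2-1)\frac{u_i}{1+u_i}.$$

**Lemma 3.7.**

We have $I_n\sim A\,\mathcal I(\kappa)D$. There are sets $\mathcal G_n$, not depending on $K$, with $P(\mathcal G_n^c)=O(D^{-l})$ for every $l$. On them $|M|\le D^\varepsilon$, $|b|\le\delta^{1/2}D^\varepsilon$ and $|\Xi_n|\le D^{1/2+\varepsilon}$. Uniformly for $x\in\mathcal G_n$,
$$-\log\phi_x=I_n+\Xi_n(x)+O(D^{2\varepsilon}),\tag{6}$$
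$$\Big|\int\Delta\,d\pi_x+b(x)\Big|\le C\delta^{1/2}D^{2\varepsilon-1/2},\tag{7}$$
$$\pi_x(|\Delta|>\delta^{1/2}r)\le CD^{1/2}e^{-cr^2}\quad\text{for }r\ge D^{2\varepsilon}.\tag{8}$$

**Lemma 3.8.**

For large $n$, the following hold uniformly for $x\in\mathcal G_n$.

(i) The probability that $d_q(x,X_{\mathbf i})<h_K$ for some $\mathbf i$ is at most $n\phi_xe^{CD^{2\varepsilon}}$.

(ii) If $D=O(\log n)$ and $n\phi_x\ge e^{\ell_n}$, then with probability at least $1-e^{-\ell_n/2}$,
$$\widehat h^{(j)}(y|x)-h^{(j)}(y|x)=-\nabla\Theta(M(x))\cdot b(x)+O(\delta^{3/4}).\tag{9}$$

Under the hypotheses of the theorem, $D\asymp\log n$, and (6) gives $n\phi_x\ge n^c$ on $\mathcal G_n$. So (9) holds outside a set of pairs (patch, sample) whose probability is smaller than every power of $1/\log n$. This set is negligible, because $|\widehat h^{(j)}|\le\log n$, while $\Theta(M)$ and $\delta^{-1/2}\nabla\Theta(M)\cdot b$ have bounded moments of all orders. Lemma 3.6(iii) concludes the proof. □

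We now optimize over all the smoothing parameters. Put
$$C_*=\mathcal J_j(y)\,A^{1/N}\min_{0<\kappa\le\infty}\mathcal B(\kappa)\,\mathcal I(\kappa)^{1/N}.$$
The minimum exists and is positive, since $\mathcal B(\kappa)\ge1/\kappa$ and $\mathcal I(\kappa)/\kappa^N\to\infty$ as $\kappa\downarrow0$.

**Theorem 3.9.**

Assume (H1)–(H5) and $\mathcal J_j(y)>0$.

(i) Some deterministic choice of $(h_K,h_H,q)$ gives $\mathbb E(\mathrm{ISE})\sim C_*(\log n)^{-1/N}$.

(ii) Let $\mathcal T_n$ be deterministic sets of at most $\exp((\log n)^{1/5})$ triples $(h_K,h_H,q)$ satisfying (H5), with $\max_{\mathcal T_n}h_K\to0$. For every $C'<C_*$,
$$\mathbb P\Big(\min_{\mathcal T_n}\mathrm{ISE}>C'(\log n)^{-1/N}\Big)\to1 .$$
In particular, every rule that selects a triple of $\mathcal T_n$ from the sample satisfies $\liminf(\log n)^{1/N}\mathbb E(\mathrm{ISE})\ge C_*$.

**Proof:**

For (i), apply Theorem 3.5 with a minimizing $\kappa$, and let the limit of $A\mathcal I(\kappa)\delta^{-N}/\log n$ increase to $1$ by a diagonal argument.

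For (ii), a union bound reduces the claim to the following. For every deterministic sequence of triples with $h_K\to0$,
$$\mathbb P\big(\mathrm{ISE}\le C'(\log n)^{-1/N}\big)\le e^{-\ell_n/4}\quad\text{for large }n.$$
Passing to subsequences, we may assume that $\kappa_n$, $D/\log n$ and $q/\log n$ converge in $[0,\infty]$. Let $\kappa=\lim\kappa_n$.

Suppose that, for each $x$ in some set, a property fails with probability at most $e^{-\ell_n/2}$. By Markov's inequality, with probability at least $1-e^{-\ell_n/4}$ it fails only on a subset of $P$-measure at most $e^{-\ell_n/4}$. In each case below we restrict attention to such samples. Note also that $m_0=\int\Theta(M)^2dP$ is positive, by Lemma 3.6(iv).

• *Case $\kappa>0$, $D/\log n\to\infty$.* By (6) and Lemma 3.8(i), the ball around $x\in\mathcal G_n$ is empty with probability at least $1-1/n$. The estimator is then $0$, so $\mathrm{ISE}\ge m_0-o(1)$.

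• *Case $\kappa>0$, $D=O(\log n)$.* Put $N_n(x)=\log n-I_n-\Xi_n(x)$. On $\mathcal G_n$, Lemma 3.8 gives (9) when $N_n\ge2\ell_n$, and an empty ball when $N_n\le-2\ell_n$. Each holds with probability at least $1-e^{-\ell_n/2}$.

If $D=o(\log n)$, then $P(N_n\ge2\ell_n)\to1$. If $D\asymp\log n$, then $\Xi_n$ has bounded coefficients and variance of order $\log n$ under $P_0$. After normalization it is asymptotically normal, and asymptotically independent of any finite set of the $\xi_i$. It is therefore asymptotically independent of any fixed function of $x$, under $P_0$ and under $P$. In particular $P(|N_n|<2\ell_n)\to0$.

Along a subsequence, let $P(N_n\le-2\ell_n)\to p_0$. If $p_0>0$, then $\mathrm{ISE}\ge p_0m_0-o(1)$. If $p_0=0$, then $I_n\le(1+o(1))\log n$, that is,
$$\delta\ge(1-o(1))\big(A\mathcal I(\kappa)/\log n\big)^{1/N}.$$
By (9), Lemma 3.6(iii) and uniform integrability,
$$\mathrm{ISE}\ge\delta\big(\mathcal B(\kappa)\mathcal J_j(y)-o(1)\big)\ge(C_*-o(1))(\log n)^{-1/N}.$$

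• *Case $\kappa=0$, $q=o(\log n)$.* The estimator depends on $x$ only through $\xi_1,\dots,\xi_q$. By Lemma 3.6(iv), $(\log n)^{1/N}\mathrm{ISE}\to\infty$.

• *Case $\kappa=0$, $q\ge c\log n$.* Choose $\kappa'>0$ with $c\,\mathcal I(\kappa')/\kappa'^N>2$. Keep $q$, and enlarge the bandwidth until the cut-off equals $\kappa'$. For this bandwidth $I_n\sim q\,\mathcal I(\kappa')/\kappa'^N>2\log n$. For $x$ in the corresponding set $\mathcal G_n$, even the larger ball is empty with probability at least $1-n^{-1/2}$. Hence $\mathrm{ISE}\ge m_0-o(1)$. □

The next result, also proved in Section 5, shows that $\mathcal J_j(y)>0$ is the generic case for Matérn covariances.

**Proposition 3.10.**

Assume (H1)–(H3).

(i) If $J(R)>0$, then $\mathcal J_j(y)>0$ for all $y$ outside a discrete set.

(ii) If $g=(1+|\eta|^2)^{-s}$, then $J(R)>0$ for the patch $aV$, for all $a$ outside a discrete subset of $(0,\infty)$.

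**Remark 3.11.**

1. ***Notes on the mechanism.*** By (9), the kernel estimator equals, to first order, the true hazard at the patch with scores $\xi_iu_i/(1+u_i)$. For $q=\infty$ this is the ridge-smoothed patch with penalty $\theta$. The kernels and the mixing rate do not affect the leading term. No assumption on joint small ball probabilities is needed.

2. ***Notes on the scope.*** Theorem 3.9 concerns the kernel estimator with the semi-metrics $d_q$ and with parameters that do not depend on $x$. It is not a minimax bound over all estimators. For finite $q$, the principal components are the exact ones of $G|_V$.

## 4. Applications

### A. Choice of the bandwidth and of the semi-metric

Assume the hypotheses of Theorem 3.5 and $\mathcal J_j(y)>0$. By (1) and (5), $h_K^2\asymp\delta^{2p-N}$. The squared error therefore has order $h_K^{2/(2p-N)}$. This exceeds the order $h_K^2$ of the classical bias term as soon as $p>(N+1)/2$.

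The variance does not enter the leading term. The error decreases with $h_K$ until $I_n$ reaches $\log n$, at which point the balls become empty. Theorem 3.9(ii) shows that cross-validation over a grid $\mathcal T_n$ cannot improve on $C_*$.

Using derivatives or principal components can improve only the constant. For $q=\infty$ and $\alpha=N/(2p)$, beta integrals give
$$\mathcal B(\infty)=\Big(1-\frac1{2p}\Big)\frac{\pi/(2p)}{\sin(\pi/(2p))},\qquad\mathcal I(\infty)=\frac{\pi(1-\alpha^2)}{2\sin\pi\alpha}.$$

### B. Continuously indexed Gaussian fields

**Corollary 4.1.**

Assume (H1)–(H2), $W=0$ and $J(R)>0$. On every ball of $H^k(V)$, the function $F(y|\cdot)$ has essential infimum $0$ and essential supremum $1$.

**Proof:**

Here $F(y|x)=\Phi((y-M_0(x))/\sigma)$, where $\Phi$ is the standard normal distribution function, $M_0=\sum c_i(R)\xi_i$ is the kriging predictor and $\sigma^2$ is the kriging variance. If $\sum c_i(R)^2/\lambda_i$ were finite, the tail in (3) would be $O(q^{-2p/N})$, which is false. So there are finite combinations $w$ of the $\varphi_i$ with $\|w\|_k$ arbitrarily small and $M_0(w)$ arbitrarily large.

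Inside the concentric ball of half the radius, take a set of positive measure on which $M_0$ is bounded. Its translates by $\pm w$ have positive measure by the Cameron–Martin theorem. On them $F(y|\cdot)$ is close to $0$ and to $1$. □

Thus, for these fields and the semi-metrics $d_q$, the Hölder hypothesis of Rabhi and Soltani (2016) fails at every patch.

Formula (2) also has a direct meaning in kriging. Take $k=0$ and $w=R$. Its left side is then the increase of the kriging variance at $0$ when $G|_V$ is observed in white noise of intensity $\theta$. When $J(R)>0$, this increase has exact order $\theta^{1/(2s)}$.

## 5. Proofs of Technical Lemmas

**Proof of Lemma 3.2:**

We use Theorem 2 of Grubb (2015) in the following form. Let $L$ be a classical elliptic operator of order $2s$, of type $s$ and with factorization index $s$, and let $\Omega'$ be bounded and smooth. If $u\in H^s$ is supported in $\overline{\Omega'}$ and $Lu|_{\Omega'}\in C^\infty(\overline{\Omega'})$, then near $\partial\Omega'$ the function $u$ equals $\operatorname{dist}(\cdot,\partial\Omega')^s$ times a function smooth up to the boundary. Our $L$ has type $s$ because its symbol is even and expands in steps of two. It has index $s$ because its principal symbol is positive (Eskin (1981), Section 6).

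Put $\Omega=\mathbb R^N\setminus\overline V$ and $u=w-\widetilde w$. Since $\widetilde w$ is orthogonal to the functions vanishing on $V$, we have $L\widetilde w=0$ in $\Omega$. So $u=0$ on $V$ and $Lu=Lw$ in $\Omega$. By ellipticity, $u$ is smooth in $\Omega$. Multiplying $u$ by a compactly supported cut-off equal to $1$ near $\overline V$ changes $Lu$ by a smooth function. Grubb's theorem, on the intersection of $\Omega$ with a large ball, gives the first assertion.

Thus $u$ is conormal to $\Sigma$, with leading symbol $\Gamma(s+1)\psi_w(z)(-i\tau)^{-s-1}$. Applying $L$ multiplies the leading symbol by the principal symbol of $L$ on the conormal bundle (Hörmander (1985), Theorem 18.2.12). That factor is $\gamma^{-1}(i\tau)^s(-i\tau)^s$. So $L\widetilde w=Lw-Lu$ has symbol $a(z)(i\tau)^{s-1}$, modulo symbols of order $s-2$. The same is true of $\mu_0$.

A conormal distribution with a symbol of order $s-2$ is locally in $H^{s'}$ for every $s'<3/2-s$. Both $L\widetilde w$ and $\mu_0$ are supported in $\overline V$ and smooth away from $\Sigma$. Hence $\mu_1\in H^{1-s}$. □

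**Proof of Lemma 3.3:**

Put $l_0=\gamma^{-1/(2p)}$. The substitutions
$$\phi=a\gamma l_0^s\phi_1(\cdot/l_0),\qquad\rho=al_0^{-s}\rho_1(\cdot/l_0),\qquad\beta=al_0^{-p}\beta_1(\cdot/l_0)$$
reduce the lemma to $a=\gamma=1$. The supremum is then the squared norm of the functional $\chi$ for the Hilbert norm $(|\phi|_s^2+\int_0^\infty|\phi^{(k)}|^2)^{1/2}$. By the Hahn–Banach and Riesz theorems it equals the minimum.

Put $\zeta=i\tau$. The transform $\widehat\beta$ ranges over the Hardy space $\mathcal H^2$ of $\operatorname{Re}\zeta>0$, and we must minimize
$$\frac1{2\pi}\int\Big(|\zeta^{p-1}-\widehat\beta|^2|\tau|^{-2p}+|\widehat\beta|^2\Big)d\tau .$$
Let $O$ be the outer function with $|O(i\tau)|^2=1+|\tau|^{2p}$ that is positive on $(0,\infty)$. Completing the square, the integrand becomes
$$\frac{1-|O|^{-2}}{\tau^2}+|U_++U_-|^2,\qquad U_+=\frac{\widehat\beta\,O}{\zeta^{p}}-\frac1\zeta,\qquad U_-=\frac{1-1/\overline O}{\zeta}.$$

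We have $1-|O|^{-2}+|1-1/O|^2=2\operatorname{Re}(1-1/O)\ge0$. Apply the Poisson formula to $\operatorname{Re}(1-1/O)$ and then to $\log|O|$. Monotone convergence gives
$$\frac1\pi\int\frac{\operatorname{Re}(1-1/O)}{\tau^2}d\tau=\lim_{x\downarrow0}\frac{1-1/O(x)}x=\frac1{2\pi}\int\frac{\log(1+|\tau|^{2p})}{\tau^2}d\tau=\frac1{\sin(\pi/(2p))}.\tag{10}$$

In particular $U_-\in L^2$. A function of the Smirnov class with $L^2$ boundary values belongs to $\mathcal H^2$. Hence $\overline{U_-}=-(1-1/O)/\zeta$ is in $\mathcal H^2$, and so is $U_+$ whenever the objective is finite. Therefore $U_+$ and $U_-$ are orthogonal. The choice $\widehat\beta=\zeta^{p-1}/O\in\mathcal H^2$ gives $U_+=0$. So the minimum is the left side of (10). □

**Proof of Lemma 3.4:**

Let $m_\delta$ be the image of the measure $\delta^{-1}(2\pi)^{-N}|\widehat F_\delta|^2d\eta$ under $\eta\mapsto\delta\eta$. Its Fourier transform at $t'$ is
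$$\delta^{-1}\int F_\delta(t+\delta t')F_\delta(t)\,dt\ \longrightarrow\ \int_\Sigma\int\phi(z,r+t'\cdot\nu)\,\phi(z,r)\,dr\,dS .$$
By Lévy's theorem, $m_\delta$ converges weakly to the image of $(2\pi)^{-1}|\widehat\phi(z,\tau)|^2d\tau\,dS$ under $(z,\tau)\mapsto\tau\nu(z)$.

The two quantities in the lemma are the integrals against $m_\delta$ of $\delta^{2s}/g(\eta/\delta)$ and of its reciprocal. This function is comparable to $(\delta^2+|\eta|^2)^s$. It tends to $1/g_0$, locally uniformly away from $0$. It remains to check uniform integrability.

In the first case, $\|\nabla^lF_\delta\|_{L^2}^2=O(\delta^{1-2l})$ for every $l$, so all moments of $m_\delta$ are bounded. In the second case, $l$ integrations by parts in $r$ give $\|F_\delta\|_{H^{-l}}\le C\delta^{l+1/2}$. This says that $\int(\delta^2+|\eta|^2)^{-l}dm_\delta\le C$, which suffices because $l>s$. □

**Proof of Lemma 3.6:**

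By (3) and the Banach–Steinhaus theorem on the Fréchet space $C^\infty(\overline V)$, there is an integer $m$ such that
$$\sum_{i\ge q}c_i(w)^2\le Cq^{-1/N}\|w\|_{C^m}^2,\qquad J(w)\le C\|w\|^2_{C^m}.\tag{11}$$

Cut off $W$ outside a neighborhood of $\overline V$, expand it in a real Fourier series on a cube, and divide the $l$-th basis function by $l^{m+1}$. This gives $W=\sum_{l\ge1}\omega_le_l$ on $\overline V$, with deterministic smooth $e_l$ such that $\sum\|e_l\|^2_{C^m}<\infty$. By (H3), $\sum\omega_l^2\le C$. Put $e_0=R|_{\overline V}$, $\omega_0=0$ and $\mathbf c_i=(c_i(e_l))_{l\ge0}$. Then
$$\sum_{i\ge q}|\mathbf c_i|^2\le Cq^{-1/N}.\tag{12}$$

(i) We have $\operatorname{Cov}(G_0,\xi_i(G))=c_i(R)$. So, given $G|_V$, the variable $G_0$ is normal with mean $M_0(G|_V)$ and a constant variance $\sigma^2$. This variance is positive, because some $v\in\mathbb H$ vanishes on $V$ but not at $0$. The Cameron–Martin formula, applied conditionally on $W$, gives (i) with
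$$\Psi(M,y)=\mathbb E\Big[e^{\omega\cdot M-c_W}\,\overline\Phi\Big(\frac{y-M_0-c_W'}{\sigma}\Big)\Big].$$
Here $\overline\Phi=1-\Phi$, and the variables $c_W=\frac12\sum c_i(W)^2$ and $c'_W=W_0-M_0(W|_V)$ are bounded.

(ii) These bounds follow from the formula for $\Psi$ and from the inequality $|\overline\Phi^{(l)}(x+t)|\le C_l(1+|x|)^l\overline\Phi(x)$, valid for $|t|\le C/(1+|x|)$.

(iii) Put $f_i=\delta(i/A)^{1/N}$. Since $\kappa>0$, (1) gives $(1+u_i)^{-1}\le C\min(1,f_i^{2p})$. Summing (12) over dyadic blocks proves the first claim.

For a fixed smooth $w$, place the mass $c_i(w)^2/\delta$ at $f_i$. By (3) and (11), the mass of $(f,\infty)$ tends to $J(w)/f$ and is at most $C/f$. When $f_i\to f$, the factor $(1+u_i)^{-2}$ tends to $(1+f^{-2p})^{-2}$ if $f<\kappa$, and to $1$ if $f>\kappa$. Hence
$$\delta^{-1}\sum_i\frac{c_i(w)^2}{(1+u_i)^2}\to\mathcal B(\kappa)J(w).\tag{13}$$

Let $\Upsilon(x)\in\ell^2$ be bounded, have finitely many nonzero coordinates, and depend on finitely many $\xi_i$. These $\xi_i$ contribute $O(\theta)=o(\delta^{1/2})$ to $b$ in $L^2$. By independence and (13),
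$$\delta^{-1}\int(\Upsilon\cdot b)^2dP_0\to\mathcal B(\kappa)\int J\Big(\sum_l\Upsilon_le_l\Big)dP_0 .$$
Since $\delta^{-1/2}b$ is bounded in $L^4(P_0;\ell^2)$, this extends by density to every $\Upsilon\in L^4(P_0;\ell^2)$. Take $\Upsilon=(dP/dP_0)^{1/2}\nabla\Theta(M)$.

Finally, $\partial_{M_0}\log\Psi=h(y|x)$, and $\partial_{M_l}\log\Psi=\mathbb E[\omega_l|X=x,Y>y]$ for $l\ge1$. So $\sum_l\partial_l\Theta(M(x))e_l=-w_x$, which proves (iii).

(iv) Put $M'=\sum_{i\le q}\mathbf c_i\xi_i$ and let $q\to\infty$. By (12) and Taylor's formula,
$$\Theta(M)-T=\big(\Theta(M')-T\big)+\nabla\Theta(M')\cdot(M-M')+O_{P_0}(q^{-1/N}).$$
Given $\xi_1,\dots,\xi_q$, the first term is constant and the second is centered normal. By (3) and (11), $q^{1/N}$ times its variance tends in probability to $A^{1/N}J(w_x)$. This limit is positive with positive probability.

So, whatever the functions $T$, the variable $q^{1/(2N)}(\Theta(M)-T)$ does not tend to $0$ in $P_0$-probability along any subsequence. The same holds under the equivalent measure $P$. This proves the bound for large $q$. The least error is nonincreasing in $q$, so the bound holds for all $q$. □

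**Proof of Lemma 3.7:**

By (1) and convergence of Riemann sums, $I_n\sim A\mathcal I(\kappa)D$. In the same way,
$$\sum_i\frac{u_i}{1+u_i}\le CD,\qquad\#\{i:u_i\ge1\}\ge cD,\qquad S_0:=h_K^2/\theta\asymp D .$$
Fix $x$, let $x'$ have law $P_0$, and put $S=d_q(x,x')^2/\theta=\sum u_i(\xi_i'-\xi_i)^2$. For $\operatorname{Re}\zeta>0$, Gaussian integration gives
$$\int e^{-\zeta S/2}dP_0=e^{-\Lambda(\zeta)},\qquad\int\Delta\,e^{-\zeta S/2}dP_0=-b_\zeta\,e^{-\Lambda(\zeta)},\tag{14}$$
where
$$\Lambda(\zeta)=\frac12\sum_i\Big(\log(1+\zeta u_i)+\frac{\xi_i^2\zeta u_i}{1+\zeta u_i}\Big),\qquad b_\zeta=\sum_i\frac{\mathbf c_i\xi_i}{1+\zeta u_i}.$$

• *The sets $\mathcal G_n$.* Put
$$b^*=\sup_{1/2\le\operatorname{Re}\zeta\le2}\frac{|b_\zeta|+|\partial_\zeta b_\zeta|}{(1+|\operatorname{Im}\zeta|)^2}.$$
By analyticity, $b^*$ is at most $C$ times the area integral of $|b_\zeta|(1+|\operatorname{Im}\zeta|)^{-2}$ over $1/4\le\operatorname{Re}\zeta\le3$. By Lemma 3.6(iii), all moments of $\delta^{-1/2}b^*$ under $P_0$ are therefore bounded. By (5),
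$$2\Lambda'(1)-S_0=\sum_i(\xi_i^2-1)\frac{u_i}{(1+u_i)^2}.$$
This sum and $\Xi_n$, divided by $D^{1/2}$, also have bounded moments of all orders. Define $\mathcal G_n$ by
$$|M|\le D^\varepsilon,\qquad b^*\le\delta^{1/2}D^\varepsilon,\qquad|\Xi_n|+|2\Lambda'(1)-S_0|\le D^{1/2+\varepsilon}.$$
Markov's inequality bounds $P_0(\mathcal G_n^c)$ as required. The bound passes to $P$ because $dP/dP_0\in L^2(P_0)$. From now on $x\in\mathcal G_n$.

• *The saddle point.* On $[1/2,2]$ we have $-\Lambda''\ge cD$. So the equation $2\Lambda'(\zeta_*)=S_0$ has a solution with $|\zeta_*-1|\le CD^{\varepsilon-1/2}$. Termwise comparison with $\Lambda'(\zeta_*)$ gives $|\Lambda''|+|\Lambda'''|\le CD$ on the line $\operatorname{Re}\zeta=\zeta_*$.

Let $Q=e^{\Lambda(\zeta_*)-\zeta_*S/2}P_0$. Then
$$\mathbb E_Qe^{-it(S-S_0)/2}=\exp\big(\tfrac12t^2\Lambda''(\zeta_*)+O(D|t|^3)\big),\qquad|\mathbb E_Qe^{-itS/2}|\le(1+t^2/9)^{-cD}.$$
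The second bound comes from the factors with $u_i\ge1$. By Fourier inversion and the substitution $t=t'D^{-1/2}$, the density of $S$ under $Q$ is at most $CD^{-1/2}$ everywhere and at least $cD^{-1/2}$ on $[S_0-1,S_0]$.

Put $\varpi(S)=S_0^{a_K}K(\sqrt{S/S_0})\,e^{\zeta_*(S-S_0)/2}$. By (H4), it is comparable to $(S_0-S)^{a_K}e^{-\zeta_*(S_0-S)/2}$ on $[0,S_0)$ and vanishes beyond. Consequently
$$\mathbb E_Q\varpi\asymp D^{-1/2},\qquad\frac{d\pi_x}{dQ}=\frac{\varpi}{\mathbb E_Q\varpi}\le CD^{1/2},\qquad\phi_x=S_0^{-a_K}e^{-\Lambda(\zeta_*)+\zeta_*S_0/2}\,\mathbb E_Q\varpi .$$

• *Proof of (6).* By concavity, $\Lambda(\zeta_*)-\zeta_*S_0/2$ differs from $\Lambda(1)-S_0/2=I_n+\Xi_n$ by at most $|\zeta_*-1|\,|\Lambda'(1)-S_0/2|$. This is $O(D^{2\varepsilon})$. The other factors of $\phi_x$ contribute $O(\log D)$.

• *Proof of (7).* By (14), the vector measure $\mathbb E_Q[\Delta+b;\,S\in\cdot\,]$ has Fourier transform $(b_1-b_{\zeta_*+it})\,\mathbb E_Qe^{-itS/2}$. We bound its density by inversion and use $\int\varpi(S)dS\le C$. This gives
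$$\Big|\int(\Delta+b)\,d\pi_x\Big|\le CD^{1/2}\int|b_1-b_{\zeta_*+it}|\,(1+t^2/9)^{-cD}dt\le Cb^*\big(|\zeta_*-1|+D^{-1/2}\big).$$

• *Proof of (8).* Under $Q$, the vector $\Delta$ is Gaussian with mean $-b_{\zeta_*}$ and total variance $\sum|\mathbf c_i|^2/(1+\zeta_*u_i)\le C\delta$. Gaussian concentration and the bound on $d\pi_x/dQ$ give (8). □

**Proof of Lemma 3.8:**

By Lemma 3.6(i) and (8),
$$\mathbb E[K_{\mathbf i}|W]\le\phi_x\int e^{C(1+|M+\Delta|)}d\pi_x\le\phi_xe^{CD^\varepsilon}.\tag{15}$$
Apply this to the kernel $\mathbf 1_{[0,1)}$. By (6), changing the kernel changes $\log\phi_x$ by $O(D^{2\varepsilon})$. A union bound proves (i).

For (ii), put
$$\widehat\Psi(y)=\frac1{n\phi_x}\sum_{\mathbf i}K_{\mathbf i}\big(1-H((y-Y_{\mathbf i})/h_H)\big).$$
Before truncation, $\widehat h^{(j)}=-\partial_y^{j+1}\log\widehat\Psi$. Let $0\le l\le j+1$ and write $\Psi=\Psi(M,y)$.

• *Expectation.* By Lemma 3.6(i),
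$$\mathbb E\widehat\Psi^{(l)}(y)=\iint\partial_y^l\Psi(M+\Delta,\,y-h_Ht)\,H'(t)\,dt\,d\pi_x .$$
On $\{|\Delta|\le\delta^{1/2}D^{2\varepsilon}\}$ we use Taylor's formula and Lemma 3.6(ii), noting that $h_H\le C\delta$. By (8), the complement contributes at most $\exp(CD^\varepsilon-cD^{4\varepsilon})$, both to the integral and to its linear approximation. This is $o(\delta\Psi)$, because $\Psi\ge ce^{-CD^{2\varepsilon}}$. Using (7) and $D^{-1/2}\le\delta^{1/2}$, we get
$$\mathbb E\widehat\Psi^{(l)}(y)=\partial_y^l\Psi-\nabla_M\partial_y^l\Psi\cdot b+O(D^{C_j\varepsilon}\delta\,\Psi),\tag{16}$$
where $C_j$ denotes constants depending only on $j$.

• *Variance.* By Kolmogorov and Rozanov (1960), the maximal correlation between $G|_B$ and $G|_{B+t}$ equals the maximal correlation between linear functionals. This is the supremum of $|\langle\mu,R*\mu'\rangle|$ over distributions of unit $\|\cdot\|_*$ norm supported in the two closed balls. For large $|t|$ it is bounded by finitely many derivatives of $R$ on $t+3B$. It is therefore summable over $t\in\mathbb Z^N$.

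Hence, given $W$, the variance of the sum defining $\widehat\Psi^{(l)}$ is at most $C$ times the sum of the variances of its terms. We bound these by (15), using $K^2\le CK$. The conditional means of the terms are functions of $W|_{B+\mathbf i}$, and (15) bounds them too. Their covariances are controlled by the strong mixing inequality for bounded variables. By (H3), the average mixing coefficient over all pairs of sites is $O(n^{-c})$. Altogether,
$$\operatorname{Var}\widehat\Psi^{(l)}(y)\le Ch_H^{-2l}e^{CD^\varepsilon}\Big(\frac1{n\phi_x}+n^{-c}\Big).$$

Since $D^{2\varepsilon}=o(\ell_n)$, Chebyshev's inequality shows that (16) holds with $\widehat\Psi^{(l)}(y)$ in place of its expectation, for all $l\le j+1$, with probability at least $1-e^{-\ell_n/2}$.

Now $\partial_y^{j+1}\log\widehat\Psi$ is a polynomial in the ratios $\widehat\Psi^{(l)}/\widehat\Psi$. The ratios $\partial_y^l\Psi/\Psi$ are $O(D^{C_j\varepsilon})$, and the perturbations are $O(D^{C_j\varepsilon}\delta^{1/2})$. Linearization gives (9) with remainder $O(D^{C_j\varepsilon}\delta)$, which is $O(\delta^{3/4})$ for small $\varepsilon$. The same bounds show that the truncation at $\log n$ is inactive. □

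**Proof of Proposition 3.10:**

(i) Suppose that the zeros of $\mathcal J_j$ have an accumulation point. Consider
$$y\mapsto h(y|x)\,\|\psi_R\|^2_{L^2(\Sigma)}+\mathbb E\big[\langle\psi_W,\psi_R\rangle_{L^2(\Sigma)}\,\big|\,X=x,\ Y>y\big].$$
This function is real analytic. For almost every $x$, its derivative of order $j+1$ vanishes along a convergent sequence of distinct points. So it is a polynomial.

The second term is bounded, by (11). The hazard is a weighted average of normal hazards with bounded shifts, so it tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$. No polynomial is bounded at one end and unbounded at the other.

(ii) Let $\sigma^2(a)=\operatorname{Var}(G_0\mid G|_{aV})$ and $g^a(\eta)=a^{-N}g(\eta/a)$. Then
$$\sigma^2(a)=\min_\mu\,(2\pi)^{-N}\int|1-\widehat\mu|^2g^a\,d\eta,$$
where $\mu\in H^{-s}$ is supported in $\overline V$. The quadratic form is coercive and analytic in $a$, so $\sigma^2(a)$ is analytic. It is positive and tends to $0$ as $a\downarrow0$. Hence its derivative has only isolated zeros. It suffices to show that this derivative vanishes whenever $J(R)=0$ for the patch $aV$. Replacing $V$ by $aV$, we may take $a=1$.

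The minimizer is $\mu=L\widetilde R$. If $J(R)=0$, Lemma 3.2 gives $\mu\in H^{1-s}$. At $a=1$ we have $\partial_ag^a=-\operatorname{div}(\eta g)$. Differentiating at the minimizer and integrating by parts,
$$(\sigma^2)'(1)=-2(2\pi)^{-N}\operatorname{Re}\int\overline{(1-\widehat\mu)}\,(\eta\cdot\nabla\widehat\mu)\,g\,d\eta .$$
The function $\eta\cdot\nabla\widehat\mu$ is the Fourier transform of $-\operatorname{div}(t\mu)$, which belongs to $H^{-s}$ and is supported in $\overline V$. The integral therefore vanishes, by the minimality of $\mu$. □
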